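# Distributed Strongly Convex Optimization with Affine Constraints: A Dual Method with Nearly Optimal Rate for Each Network and Each Feasible Set

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $K$ agents that minimize a sum of smooth strongly convex costs, with condition number at least 4, under affine coupling constraints. For each connected network and each constraint system, we define a *coupling length* $\ell$ through a weighted norm of the projector onto the feasible directions. Every gradient-based algorithm, even a randomized one with unlimited messages, needs asymptotically at least $\ell$ communication rounds per factor $\mathrm e$ of accuracy. This is a worst case over the costs, in the dimension-free setting where the constraints act identically on many columns. Conversely, a method that exchanges only dual vectors needs $O(\log^2K)\max\{\ell,1\}$ rounds per factor $\mathrm e$. The loss is $O(\log K)$ on planar networks. On trees, the method is within an absolute constant of the best algorithm, counting at least one round per factor $\mathrm e$. It solves a local proximal subproblem in each round and uses matrix-valued link weights, which are computed offline from the constraints by semidefinite programming. Examples show that sparsity of the constraints is neither necessary nor sufficient for fast convergence.**

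## I. Introduction

Resource allocation, power flow and distributed control lead to problems of the form

$$
\underset{w_1,\ldots,w_K}{\text{minimize}}\ \ \mathcal J(w)\triangleq\sum_{k=1}^K J_k(w_k)\quad\text{subject to}\quad \sum_{k\in\mathcal C_e}B_{e,k}w_k=b_e,\ \ e=1,\ldots,E, \tag{1}
$$

where constraint $e$ involves a sub-network $\mathcal C_e$. Alghunaim, Yuan and Sayed [1], [2] proposed to circulate the multiplier of constraint $e$ only inside $\mathcal C_e$. They found that this can be much faster than treating all constraints as global.

Their finding raises a question about the problem itself. Given a particular network and particular constraints, how fast can any algorithm converge, and what dual information should cross each link? The sets $\mathcal C_e$ cannot settle this question, since row operations change them without changing the problem. We answer it up to logarithmic factors in $K$.

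**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $[A,B]=AB-BA$. Adjacent agents are written $j\sim k$, and a sum over $j\sim k$ counts each link once. The hop distance is $d(j,k)$ and the diameter is $\Delta$. A scalar function $\phi$ on the agents is identified with $\mathrm{blkdiag}\{\phi(k)I_{Q_k}\}$. Its *slope* is $\max_{j\sim k}|\phi(j)-\phi(k)|$. The letters $c_0,c_1,\ldots$ denote positive absolute constants.

### A. Problem Formulation

We take $w_k\in\mathbb R^{Q_k\times m}$, so that the constraints act identically on $m$ columns. The costs may couple the columns arbitrarily. The setting of [1] is $m=1$. Our algorithm and its guarantee hold for every $m$. The lower bound uses large $m$, as is usual in dimension-free complexity [4]–[6].

**Assumption 1.** *(**Costs**): Each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient, where $\kappa\triangleq\delta/\nu\ge4$.* ■

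**Assumption 2.** *(**Network and constraints**): The network is fixed, undirected and connected. The constraints are feasible. The network, the constraints and $(\nu,\delta)$ are available for offline design.* ■

Stack the constraints as $\sum_kB_kw_k=b$, with $B=[B_1\cdots B_K]\in\mathbb R^{S\times Q}$. After deleting redundant rows and translating by a feasible point, $B$ has full row rank and $b=0$. Let $P$ be the orthogonal projector onto $\ker B$. We assume that $P$ is not block diagonal, since otherwise no communication is needed. With $w^\star$ denoting the solution, set

$$
U=2P-I,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad R^2=\|w^\star\|^2+\frac{\|\nabla\mathcal J(w^\star)\|^2}{\nu\delta}.
$$

We compare against the following class of algorithms. In each round, every agent sends arbitrary messages to its neighbors. Before the first round and after each round, agent $k$ adaptively evaluates $J_k$ and $\nabla J_k$ at up to $N$ points of norm at most $N$. Shared randomness is allowed, and no linear-span restriction is imposed. After $T$ rounds, agent $k$ outputs $\widehat w_k$. Define

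$$
\varepsilon(T)=\inf_{N}\ \sup_m\ \inf_{\text{algorithms}}\ \sup_{\text{costs with }R\le1}\mathbb E\|\widehat w-w^\star\|,\qquad
L^\star=\limsup_{T\to\infty}\frac{T}{\log(1/\varepsilon(T))}. \tag{2}
$$

Thus $L^\star$ is the optimal number of rounds per factor $\mathrm e$ of accuracy, for the given network, $B$ and $\kappa$.

**Definition 1.** *(**Coupling length**): The coupling length is the smallest $\ell>0$ such that*

$$
\big\|\mathrm e^{\phi/\ell}\,U\,\mathrm e^{-\phi/\ell}\big\|_{\rm op}\le 1/q\quad\text{for every real }\phi\text{ of slope at most }1. \tag{3}
$$

■

The length $\ell$ depends on the constraints only through $\ker B$.

**Example 1. (Two agents)** For the constraint $w_1=w_2$, the matrix $U$ swaps two coordinates and $\ell=1/\log(1/q)$. This corresponds to the familiar contraction factor $q$ per round. For any network and constraints, $\ell\le\Delta/\log(1/q)$. Section IV shows that $\ell$ can be far smaller than this bound. ■

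### B. Related Work and Main Contributions

The work [2] bounds the rate of dual coupled diffusion in terms of the sub-networks, under a rank condition on each agent's blocks. The work [3] treats the choice of sub-networks as a design problem. Neither proves optimality among all algorithms.

Lower bounds for consensus appear in [4], [5]. For coupled constraints, [6] obtains $\Theta(\sqrt{\kappa\kappa_A\kappa_W}\log(1/\epsilon))$ rounds, where $\kappa_A$ and $\kappa_W$ are condition numbers of the constraints and of a gossip matrix. Extensions to mixed constraints appear in [7], [8]. These lower bounds concern linear-span methods, on a worst network and a worst constraint matrix with the prescribed condition numbers. They do not identify the best rate for a given pair. Optimality on each network has been studied for graph problems [9] and for bandwidth-limited stochastic optimization [10].

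Exponential decay of sensitivity is known for well-conditioned sparse problems [11]–[13], and the conjugation in (3) goes back to Combes and Thomas [14]. Here it gives both a lower bound and a nearly matching upper bound.

Under Assumptions 1 and 2, our contributions are:

- **(a)** the lower bound $L^\star\ge\ell$, in the model (2), for each network and each $B$;
- **(b)** a dual method whose rate is certified by one linear matrix inequality in its link weights;
- **(c)** a proof that suitable weights give $O(\log^2K)\max\{\ell,1\}$ rounds per factor $\mathrm e$ in general, $O(\log K)\max\{\ell,1\}$ on planar networks, and $O(\max\{L^\star,1\})$ on trees.

To our knowledge, no earlier method is known to be nearly optimal for every system of affine constraints. Unlike [1], [6], we use all of $B$ in an offline step. This is why our rate need not depend on $\kappa_A$.

Several tools are borrowed. The iteration is Peaceman–Rachford splitting on a dual consensus problem [15], [16], with restarted Halpern anchoring [17], [18]. Selecting metrics or link weights by semidefinite programming appears in [19], [20]. The use of random rotations and flat regions in lower bounds follows [21]. Commutators with slowly varying functions appear in [22], and partitions of unity built from random decompositions appear in [23].

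## II. Algorithm Development

### A. Matrix Link Weights

Agent $k$ holds a copy $y_k\in\mathbb R^{S\times m}$ of the multiplier. Each link receives a positive semidefinite $S\times S$ weight $\Gamma_{jk}=F_{jk}^{\mathsf T}F_{jk}$, where $F_{jk}=F_{kj}$ has $\operatorname{rank}\Gamma_{jk}$ rows. The link enforces only $F_{jk}(y_j-y_k)=0$. The message pattern of [1] corresponds to block diagonal weights whose $e$-th block is a multiple of the identity and vanishes unless $j,k\in\mathcal C_e$.

For $y=(y_1,\ldots,y_K)$, introduce

$$
h(y)=\mathrm{col}\{B_k^{\mathsf T}y_k\}_{k=1}^K,\qquad D_\pm(y)^2=\sum_{j\sim k}\|F_{jk}(y_j\pm y_k)\|^2.
$$

For $0<\theta<1$, call the weights *$\theta$-admissible* if, for every $y$,

$$
\|Ph(y)\|^2+\theta^2D_+(y)^2\le D_-(y)^2+\kappa^{-1}\|(I-P)h(y)\|^2. \tag{4}
$$

The first term on the left asks for weights large enough to detect inconsistent multipliers. The second prevents them from being so large that the multipliers move slowly. It suffices to check (4) for $m=1$, where it is a linear matrix inequality in $\{\Gamma_{jk}\}$. The best $\theta$ can therefore be approximated by bisection and semidefinite programming.

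### B. Weighted Dual Exchange

---

**Algorithm** (Weighted Dual Exchange)

**Setting:** Take $\theta$-admissible weights, $\mu=2\theta/\nu$, $n=\lceil14/\theta\rceil$, and $z_{kj,0}=0$ for all $j\sim k$.

**At iteration $i=i_0+t$, where $n$ divides $i_0$ and $0\le t<n$, agent $k$ computes:**

$$
(w_{k,i},y_{k,i})\in\arg\min_{w}\max_{y}\Big\{J_k(w)+\langle y,B_kw\rangle-\frac\mu2\sum_{j:\,j\sim k}\|F_{jk}y-z_{kj,i}\|^2\Big\} \tag{5a}
$$

$$
p_{kj,i}=2F_{jk}y_{k,i}-z_{kj,i}\qquad\text{(sent to neighbor }j) \tag{5b}
$$

$$
z_{kj,i+1}=\frac{1}{t+2}\,z_{kj,i_0}+\frac{t+1}{t+2}\,p_{jk,i} \tag{5c}
$$

---

Each iteration takes one round. Online, agent $k$ uses only $J_k$, $B_k$ and the weights of its own links.

After minimization over $w$, the objective in (5a) is strongly concave modulo the common kernel of $B_k^{\mathsf T}$ and the $F_{jk}$. Hence a saddle point exists, and $w_{k,i}$ and the messages are unique.

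## III. Main Results

### A. Convergence Under Admissible Weights

Throughout this subsection the weights are $\theta$-admissible. A *circulation* is a family $c=\{c_{kj}\}$ with $c_{kj}=-c_{jk}$ and $\sum_jF_{jk}^{\mathsf T}c_{kj}=0$ for all $k$.

**Lemma 1.** *(**State bound**): Suppose that $(w,y,f)$ satisfies*

$$
B_kw_k=\mu\sum_{j:\,j\sim k}F_{jk}^{\mathsf T}f_{kj}\quad\text{for all }k. \tag{6}
$$

*Put $z_{kj}=F_{jk}y_k-f_{kj}$, $z'_{jk}=F_{jk}y_k+f_{kj}$, and $\mathcal E=\nu^2\|w\|^2+\kappa^{-1}\|h(y)\|^2$. Then some circulation $c$ satisfies*

$$
\theta^2\|z-c\|^2\le\|z'-z\|^2+\mathcal E .
$$

*Proof:* Adding a circulation to $f$ preserves (6) and subtracts that circulation from both $z$ and $z'$. Among antisymmetric families, the orthogonal complement of the circulations consists of the families $F_{jk}(v_k-v_j)$. We may therefore assume that $f_{kj}-f_{jk}=F_{jk}(v_k-v_j)$ for some $v$, and prove the claim with $c=0$.

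Subtract a common matrix from all $v_k$ so that $(I-P)h(v)=0$. Then (4) gives

$$
\|h(v)\|^2+\theta^2D_+(v)^2\le D_-(v)^2. \tag{7}
$$

Let $\Sigma^2=\sum_{j\sim k}\|f_{kj}+f_{jk}\|^2$. Pair (6) with $v_k$ and sum over $k$:

$$
\frac2\mu\langle w,h(v)\rangle=D_-(v)^2+\sum_{j\sim k}\langle f_{kj}+f_{jk},F_{jk}(v_k+v_j)\rangle .
$$

Since $2/\mu=\nu/\theta$, Cauchy–Schwarz and (7) yield $\theta^2D_-(v)^2\le\nu^2\|w\|^2+\Sigma^2$. Applying (4) to $y$ yields $\theta^2D_+(y)^2\le D_-(y)^2+\kappa^{-1}\|h(y)\|^2$. Finally, the parallelogram law gives

$$
\|z\|^2\le D_+(y)^2+D_-(y)^2+\Sigma^2+D_-(v)^2,\qquad \|z'-z\|^2=2D_-(y)^2+2\Sigma^2.
$$

The claim follows from these bounds and $1+\theta^2\le2$. ■

Let $\mathcal T$ map a state $z$ to the incoming messages produced by (5a)–(5b), so that $(\mathcal Tz)_{kj}=p_{jk}$. Let $w(z)$ be the corresponding primal output.

**Lemma 2.** *(**Error bound**): The map $\mathcal T$ is nonexpansive. There is a nonempty affine set $\mathcal Z$ of fixed points such that $\operatorname{dist}(0,\mathcal Z)\le\nu R/\theta$ and, for all $z$,*

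$$
\operatorname{dist}(z,\mathcal Z)\le\frac{1+\sqrt2}{\theta}\|z-\mathcal Tz\|,\qquad
\|w(z)-w^\star\|\le\frac{\sqrt\theta}{\nu}\operatorname{dist}(z,\mathcal Z). \tag{8}
$$

*Proof:* Set $f_{kj}=F_{jk}y_k-z_{kj}$. The optimality conditions of (5a) are (6) together with $\nabla\mathcal J(w)=-h(y)$. In the notation of Lemma 1, $\mathcal Tz=z'$.

Mark differences between two states by tildes. Strong monotonicity and cocoercivity of $\nabla\mathcal J$ give

$$
\|\tilde z\|^2-\|\tilde z'\|^2=-\frac4\mu\langle h(\tilde y),\tilde w\rangle\ge\frac2\mu\Big(\nu\|\tilde w\|^2+\frac{\|h(\tilde y)\|^2}{\delta}\Big)=\frac{\tilde{\mathcal E}}{\theta}. \tag{9}
$$

In particular, $\mathcal T$ is nonexpansive.

If $D_-(v)=0$, the shift leading to (7) shows that $Ph(v)=0$, and hence $\langle w^\star,h(v)\rangle=0$. By the Fredholm alternative, (6) with $w=w^\star$ has an antisymmetric solution $f$. Taking every $y_k$ equal to the optimal multiplier gives a fixed point $z^\star$ with output $w^\star$.

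Adding a circulation to $z^\star$ changes the objective in (5a) only by a constant, so it gives another fixed point with the same output. Let $\mathcal Z$ be the set of these points. Lemma 1 applied to $z^\star$ gives $\operatorname{dist}(0,\mathcal Z)\le\nu R/\theta$.

For arbitrary $z$, apply Lemma 1 to its difference from $z^\star$, and then use (9). For a suitable reference point in $\mathcal Z$, and with $r=\|z-\mathcal Tz\|$, we get

$$
\theta^2\|\tilde z\|^2\le r^2+\tilde{\mathcal E}\le r^2+2\theta\|\tilde z\|r .
$$

This is the first bound in (8). The second follows from (9), using the nearest point of $\mathcal Z$. ■

**Theorem 1.** *(**Convergence**): Under Assumptions 1–2, algorithm (5) with $\theta$-admissible weights satisfies, for every $m$,*

$$
\|w_i-w^\star\|\le\theta^{-1/2}\,\mathrm e^{-\lfloor i/n\rfloor}R,\qquad n=\lceil14/\theta\rceil .
$$

*Moreover, $L^\star\le n$.*

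*Proof:* Between restarts, (5c) is Halpern's iteration. For a nonexpansive map, its residual after $n$ steps is at most $2/(n+1)$ times the initial distance to any fixed point [17]. By (8), each block of $n$ steps multiplies the distance to $\mathcal Z$ by at most $2(1+\sqrt2)/14<1/\mathrm e$. Within a block, nonexpansiveness keeps this distance at most its initial value. Lemma 2 now gives the error bound.

To place the method in the model (2), maximize over $y$ in (5a). What remains is $J_k$ plus a known convex quadratic on a subspace. Proximal gradient steps solve this problem linearly, and the messages are fixed linear functions of $(w_k,z)$. Over a fixed horizon, any desired accuracy is therefore reached with a value of $N$ independent of $m$. ■

### B. A Lower Bound for Each Constraint System

A *delay field* is a family of real $p\times p$ Laurent polynomial matrices $\Theta_k(\xi)$ with two properties:

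1. $\Theta_1=I$, and $\Theta_k(1/\xi)^{\mathsf T}\Theta_k(\xi)=I$ for all $k$.
2. For $j\sim k$, the matrix $\Theta_j\Theta_k^{-1}$ contains only the powers $\xi^{-1},1,\xi$.

Write $\Theta=\mathrm{blkdiag}\{I_{Q_k}\otimes\Theta_k\}$. We abbreviate $U\otimes I$ and $P\otimes I$ to $U$ and $P$.

**Lemma 3.** *(**Hard costs**): If a delay field satisfies $\|\Theta(\rho)U\Theta(\rho)^{-1}\|_{\rm op}\ge1/q$ for some $\rho\in(0,1)$, then $\varepsilon(T)\ge\kappa^{-1/2}\rho^{T+2\Delta}$ for every $T$.*

*Proof: Step 1: a balanced vector.* Let $\sigma\ge1/q$ be the stated norm, and let $u,v$ be corresponding unit left and right singular vectors. The transpose of $\Theta(\rho)U\Theta(\rho)^{-1}$ is the same expression evaluated at $1/\rho$. Replace $\Theta_k(\xi)$ by the delay field $\Theta_k(\xi)\oplus\Theta_k(1/\xi)$. The unit vectors $x=(v,u)/\sqrt2$ and $x'=(u,v)/\sqrt2$ then satisfy

$$
\Theta(\rho)U\Theta(\rho)^{-1}x=\sigma x',\qquad \|x_k\|=\|x'_k\|\ \text{ for every agent }k. \tag{10}
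$$

*Step 2: quadratic costs.* Temporarily replace $\mathbb R^m$ by the space $\mathcal H$ of square-summable sequences $\mathbb Z\to\mathbb R^{2p}$. Let $\xi$ act by $(\xi\psi)(t)=\psi(t+1)$. Each $\Theta_k$ becomes an orthogonal operator that involves shifts of size at most $\Delta$.

Call $(\Theta_k\psi)(t)$ *layer $t$* of $\psi$ for agent $k$. Let $\mathcal H_k(t)$ be the subspace on which all of that agent's layers with index at least $t$ vanish. By property 2,

$$
\mathcal H_k(t)\subseteq\mathcal H_j(t+1)\quad\text{whenever } j\sim k. \tag{11}
$$

Put $\alpha=\rho^\Delta\sqrt{1-\rho^2}$, and define

$$
\psi(t)=\alpha\rho^t\Theta(\rho)^{-1}x\ \text{ for } t\ge0,\qquad \psi(t)=0\ \text{ for } t<0 .
$$

The maximum principle, applied to $\xi^\Delta\Theta(\xi)^{-1}$, gives $\|\Theta(\rho)^{-1}\|_{\rm op}\le\rho^{-\Delta}$. Hence $\|\psi\|\le1$. Set

$$
w^\circ=P\psi,\qquad g=-\sqrt{\nu\delta}\,(I-P)\psi .
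$$

Then $w^\circ-g/\sqrt{\nu\delta}=\psi$ and $w^\circ+g/\sqrt{\nu\delta}=U\psi$.

For $t\ge\Delta$, agent $k$'s layers of $\psi$ and $U\psi$ are $\alpha\rho^tx_k$ and $\sigma\alpha\rho^tx'_k$. Let $w^\circ_{kt}$ and $g_{kt}$ be its layers of $w^\circ$ and $g$. By (10),

$$
\|w^\circ_{kt}-g_{kt}/\sqrt{\nu\delta}\|\le q\,\|w^\circ_{kt}+g_{kt}/\sqrt{\nu\delta}\| .
$$

With $s_{kt}=g_{kt}-\nu w^\circ_{kt}$, this inequality is equivalent to $\|s_{kt}\|^2\le(\delta-\nu)\langle s_{kt},w^\circ_{kt}\rangle$. Define $n_{kt}=s_{kt}/\langle s_{kt},w^\circ_{kt}\rangle^{1/2}$, with $n_{kt}=0$ if $s_{kt}=0$. Then $\|n_{kt}\|^2\le\delta-\nu$ and $\langle n_{kt},w^\circ_{kt}\rangle n_{kt}=s_{kt}$.

Let $s_k$ be the part of $g_k-\nu w_k^\circ$ in the layers below $\Delta$, and take

$$
J_k(w_k)=\frac\nu2\|w_k\|^2+\langle s_k,w_k\rangle+\frac12\sum_{t\ge\Delta}\big\langle n_{kt},(\Theta_kw_k)(t)\big\rangle^2. \tag{12}
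$$

The layers are orthogonal, so Assumption 1 holds. Also $w^\circ\in\ker B$ and $\nabla\mathcal J(w^\circ)=g\perp\ker B$. Thus $w^\circ$ is the solution, and $R=\|\psi\|\le1$. Since $w^\circ=(\psi+U\psi)/2$, its total norm in the layers $t\ge\Delta+T$ is at least

$$
\frac{\sigma-1}{2}\rho^{T+2\Delta}\ge\frac{\rho^{T+2\Delta}}{\sqrt\kappa-1}. \tag{13}
$$

*Step 3: hiding the later layers.* Keep only the terms $t\le M$ in (12), and replace each square $\zeta^2$ in that sum by $(|\zeta|-\eta)_+^2$. Assumption 1 still holds. As $M\to\infty$ and $\eta\sqrt M\to0$, the gradient at $w^\circ$ tends to $g$, so the solution tends to $w^\circ$.

Using the slack in (13), and rescaling by a factor close to one, fix $M$ and $\eta>0$ with the following properties: $R\le1$, and the solution has norm greater than $\kappa^{-1/2}\rho^{T+2\Delta}$ in layers $\Delta+T,\ldots,M$.

Apart from $\frac\nu2\|w_k\|^2$, the costs now depend only on the finite-dimensional space $\mathcal H^0$ of sequences supported in $[-2\Delta,M+\Delta]$. Embed $\mathcal H^0$ in $\mathbb R^m$ by a uniformly random isometry $O$, keeping the term $\frac\nu2\|w_k\|^2$ on the whole space. The solution is embedded by the same isometry.

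Fix $N$ and an algorithm. We may assume $\|\widehat w_k\|\le1$, because projection onto the unit ball does not increase the error. Consider an auxiliary run in which, after $t$ rounds, the oracle omits all terms with layer index at least $\Delta+t$.

By induction and (11), everything agent $k$ computes at that stage depends only on the algorithm's randomness and on the restriction of $O$ to $\mathcal H_k(\Delta+t)\cap\mathcal H^0$. Given these, each unit direction in an omitted layer is mapped to a uniform unit vector in a space of dimension at least $m-\dim\mathcal H^0$. The component of a query along that vector has mean square at most $N^2/(m-\dim\mathcal H^0)$.

The numbers of queries and layers do not depend on $m$. Therefore, with probability tending to one as $m\to\infty$, all omitted terms and their gradients vanish at all queries. On this event, the real and auxiliary runs coincide. The output's component in the omitted layers also tends to zero in probability. Both estimates are uniform over algorithms, and averaging over $O$ proves the claim. ■

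**Theorem 2.** *(**Lower bound**): Under Assumptions 1–2, in the model (2),*

$$
\varepsilon(T)\ge\kappa^{-1/2}\,\mathrm e^{-(T+2\Delta)/\ell}\quad\text{for all }T .
$$

*In particular, $L^\star\ge\ell$.*

*Proof:* Normalize $\phi(1)=0$. By continuity and the minimality of $\ell$, the maximum over $\phi$ in (3) equals $1/q$. The logarithm of the norm in (3) is convex in $\phi$, by the three-lines theorem. The maximum is therefore attained at a vertex of the polytope of functions with slope at most one. At a vertex, the tight links form a connected spanning subgraph, so $\phi$ is integer-valued. Apply Lemma 3 with $\Theta_k(\xi)=\xi^{-\phi(k)}$ and $\rho=\mathrm e^{-1/\ell}$. ■

### C. Existence of Nearly Optimal Weights

For matrices $G_1,\ldots,G_K\in\mathbb R^{Q\times p}$, let $\operatorname{dg}(G)$ be the matrix whose $k$-th block row is the $k$-th block row of $G_k$.

**Lemma 4.** *(**Alternative**): Suppose that no $\theta$-admissible weights exist, and put $a=2\operatorname{artanh}\theta$. Then there are matrices $G_k$ with $PG_k=0$ such that $H=\operatorname{dg}(G)$ is nonzero and*

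$$
\|PH\|\ge\|H\|/\sqrt{\kappa+1}, \tag{14}
$$

$$
(G_j-G_k)(G_j-G_k)^{\mathsf T}\preceq\theta^2(G_j+G_k)(G_j+G_k)^{\mathsf T},\qquad j\sim k. \tag{15}
$$

*Consequently, for every matrix $M$ with $Q$ columns and all agents $j,k$,*

$$
\|M(G_j-G_k)\|\le(\mathrm e^{a\,d(j,k)}-1)\|MG_k\|. \tag{16}
$$

*Proof:* As the weights vary, the right side of (4) minus its left side ranges over a convex set of quadratic forms. This set misses the open positive definite cone. Separation gives a nonzero matrix $YY^{\mathsf T}$, with $Y=\mathrm{col}\{Y_k\}$, whose inner product with every form in the set is nonpositive.

Put $G_k=B^{\mathsf T}Y_k$. Setting all weights to zero gives (14). Letting one weight grow in an arbitrary positive semidefinite direction gives (15).

For neighbors, (15) and the triangle inequality give (16), since $2\theta/(1-\theta)=\mathrm e^a-1$. Iterating along a shortest path gives the general case. If $H=0$, apply (16) with $M$ selecting one block row. It follows that every $G_k$ vanishes, so $Y=0$, a contradiction. ■

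**Lemma 5.** *(**Small tilts**): Let $C(z)$ be an entire family of invertible matrices with $C(0)=I$. If $\|C(z)UC(z)^{-1}\|_{\rm op}\le1/q$ for all complex $|z|\le\lambda$, then*

$$
\|C(z)PC(z)^{-1}-P\|_{\rm op}\le\frac{16|z|}{\lambda\sqrt\kappa},\qquad |z|\le\lambda/2 .
$$

*Proof:* For a complex unit vector $x$, the function $x^*UC(z)UC(z)^{-1}x-1$ vanishes at zero. Its real part is at most $1/q-1\le4/\sqrt\kappa$ on $|z|\le\lambda$. The Borel–Carathéodory inequality bounds its modulus by $16|z|/(\lambda\sqrt\kappa)$ on the smaller disk. The operator norm is at most twice the numerical radius, and $U=2P-I$. ■

Call the network *$\beta$-decomposable*, where $\beta\ge1$, if the following holds for every $r>0$. There is a random partition into clusters of diameter at most $r$ in the metric $d$, such that each agent's ball of radius $r/\beta$ lies in its own cluster with probability at least $1/2$. Every network has this property with $\beta=O(\log K)$ [24], and planar networks have it with $\beta=O(1)$ [25]; see also [23].

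The next lemma passes from scalar functions to matrix-valued families.

**Lemma 6.** *(**Gluing**): Let the network be $\beta$-decomposable. Suppose that $\|[A,\phi]\|_{\rm op}\le\tau$ for every real $\phi$ of slope at most one. Let $X_0,X_1,\ldots,X_K$ satisfy $AX_k=0$ for $k\ge1$, and $\|M(X_j-X_k)\|\le\|MX_0\|$ for all $M$ and all $j\sim k$. Then*

$$
\|A\operatorname{dg}(X)\|\le c_0\,\beta\log(2K)\,\tau\|X_0\| .
$$

*Proof:* Use independent partitions at the scales $r=\frac12,1,2,\ldots$, ending with the one-cluster partition once $r\ge\Delta$. For a cluster $V$ at scale $r$, put

$$
u_V(k)=\min\{1,\beta\,d(k,V^c)/r\},\qquad \chi_V=u_V\Big/\Big(\mathbb E\sum_{V'}u_{V'}^2\Big)^{1/2}.
$$

The expectation lies in $[\frac12,1]$ and has slope $O(\beta/r)$. Hence $\chi_V\le\sqrt2$, the slope of $\chi_V$ is $O(\beta/r)$, and $\mathbb E\sum_V\chi_V^2=1$.

Choose a center $o(V)\in V$, and let $H_r=\mathbb E\sum_V\chi_V^2X_{o(V)}$. At the first scale, $H_r=\operatorname{dg}(X)$. At the last scale, $AH_r=0$. By independence,

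$$
H_r-H_{2r}=\mathbb E\sum_i\chi_i^2Z_i .
$$

Here $i=(V,V')$ ranges over intersecting clusters of the two partitions, $\chi_i=\chi_V\chi_{V'}$, and $Z_i=X_{o(V)}-X_{o(V')}$. The centers are within distance $3r$, so

$$
\|MZ_i\|\le3r\|MX_0\|\quad\text{for all }M. \tag{17}
$$

Fix the two partitions. The functions $\chi_i$ have disjoint supports and satisfy $\sum_i\chi_i^2\le4$. Every signed sum of them has slope $O(\beta/r)$. Put $A_i=[A,\chi_i]$. Averaging over independent random signs shows that $\sum_iA_i^{\mathsf T}A_i$ and $\sum_iA_iA_i^{\mathsf T}$ both have operator norm at most $\gamma^2$, where $\gamma=O(\tau\beta/r)$.

Since $AZ_i=0$, we have $A\chi_i^2Z_i=A_i\chi_iZ_i+\chi_iA_iZ_i$. Cauchy–Schwarz and (17) give

$$
\Big\|A\sum_i\chi_i^2Z_i\Big\|\le\gamma\Big(\sum_i\|\chi_iZ_i\|^2\Big)^{1/2}+2\Big(\sum_i\|A_iZ_i\|^2\Big)^{1/2}\le12r\gamma\|X_0\| .
$$

Each of the $O(\log 2K)$ scales thus contributes $O(\beta\tau)\|X_0\|$. ■

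**Theorem 3.** *(**Near-optimality**): Let Assumptions 1–2 hold, and let the network be $\beta$-decomposable.*

*(a) There are admissible weights for which the parameter $n$ of algorithm (5) satisfies*

$$
\ell\ \le\ L^\star\ \le\ n\ \le\ c_1\,\beta\log(2K)\max\{\ell,1\}. \tag{18}
$$

*The factor $\beta\log(2K)$ can be taken to be $O(\log^2K)$ on every network and $O(\log K)$ on planar networks.*

*(b) If the network is a tree, there are admissible weights with $L^\star\le n\le c_2\max\{L^\star,1\}$.*

*Proof:* The lower bounds are Theorems 1 and 2. For the upper bounds, suppose that no $\theta$-admissible weights exist, and take $G_k$, $H$ and $a$ from Lemma 4. We show that if $a$ is small enough, then

$$
\|PH\|\le\|H\|/(2\sqrt\kappa), \tag{19}
$$

which contradicts (14).

*Part (a).* Put $\lambda=1/\max\{\ell,1\}$, $\tau=16/(\lambda\sqrt\kappa)$ and $s=\lambda/128$. Assume $8a\log(2K)\le s$.

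Conjugation by the exponential of a purely imaginary function preserves norms. Hence (3) and Lemma 5 show that every complex function $\zeta$ of slope $s'\le\lambda/2$ satisfies

$$
\|\mathrm e^\zeta P\mathrm e^{-\zeta}-P\|_{\rm op}\le\tau s'. \tag{20}
$$

For each agent $o$, define positive functions by

$$
\pi_o(k)^2=\frac{\mathrm e^{-s\,d(o,k)/2}}{\sum_{o'}\mathrm e^{-s\,d(o',k)/2}},\qquad \bar\pi_o(k)=\mathrm e^{a\,d(o,k)}\pi_o(k).
$$

Then $\sum_o\pi_o^2=1$, and both $\log\pi_o$ and $\log\bar\pi_o$ have slope at most $s$. The denominator above is at least one, so Jensen's inequality gives

$$
\sum_o\pi_o(k)^2\mathrm e^{4a\,d(o,k)}\le K^{8a/s}\le\mathrm e .
$$

Applying (16) to each block row, we obtain

$$
\sum_o\|\bar\pi_oG_o\|^2\le\mathrm e\,\|H\|^2. \tag{21}
$$

Fix $o$ and let $A_o=\bar\pi_oP\bar\pi_o^{-1}$. If $\phi$ has slope at most one, then (20) bounds $\mathrm e^{z\phi}A_o\mathrm e^{-z\phi}-P$ in norm by $\tau\lambda/2$ on $|z|\le\lambda/4$. Cauchy's estimate gives $\|[A_o,\phi]\|_{\rm op}\le2\tau$.

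Now put $X_k=\mathrm e^{-a\,d(o,k)}\bar\pi_oG_k$. Then $A_oX_k=0$ and $\operatorname{dg}(X)=\pi_oH$. For $j\sim k$, (16) gives

$$
\|M(X_j-X_k)\|\le(\mathrm e^{2a}-1)\,\mathrm e^{-a\,d(o,k)}\|M\bar\pi_oG_k\|\le3a\|M\bar\pi_oG_o\| .
$$

Lemma 6, with $X_0=3a\bar\pi_oG_o$, yields

$$
\|A_o\pi_oH\|\le6c_0\,a\tau\beta\log(2K)\,\|\bar\pi_oG_o\|. \tag{22}
$$

Let $W=PW$ have unit norm. By (20), $\|\pi_o^{-1}P\pi_o-A_o\|_{\rm op}\le2\tau s$. Therefore

$$
\langle W,H\rangle=\sum_o\big\langle\pi_oW,(\pi_o^{-1}P\pi_o)\pi_oH\big\rangle\le\sum_o\|\pi_oW\|\big(\|A_o\pi_oH\|+2\tau s\|\pi_oH\|\big).
$$

Cauchy–Schwarz, (21) and (22) now give

$$
\|PH\|\le\big(10c_0\,a\tau\beta\log(2K)+2\tau s\big)\|H\| .
$$

Here $2\tau s=1/(4\sqrt\kappa)$. Thus (19) holds when $a$ is a small enough absolute multiple of $\lambda/(\beta\log2K)$. Admissible weights therefore exist for the corresponding $\theta=\tanh(a/2)$, which proves (18).

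*Part (b).* Root the tree at agent 1. Put $\lambda=1/(2\max\{L^\star,1\})$ and $\rho=\mathrm e^{-\lambda}$.

Consider matrices $C_k$ with $C_1=I$ and $\|C_jC_k^{-1}\|_{\rm op}\le1/\rho$ for every ordered pair of neighbors. We claim that $C=\mathrm{blkdiag}\{I\otimes C_k\}$ satisfies

$$
\|CUC^{-1}\|_{\rm op}<1/q. \tag{23}
$$

By identifying $\mathbb C$ with $\mathbb R^2$, it suffices to treat real matrices. The matrix

$$
\begin{bmatrix}\cos\omega&-\xi\sin\omega\\ \xi^{-1}\sin\omega&\cos\omega\end{bmatrix}
$$

is unitary on $|\xi|=1$ and has determinant one. At $\xi=\rho$, its norm varies continuously from $1$ to $1/\rho$ as $\omega$ goes from $0$ to $\pi/2$. After multiplication on both sides by constant orthogonal matrices, its value at $\rho$ can be any $\operatorname{diag}(\sigma,1/\sigma)$ with $\rho\le\sigma\le1/\rho$.

For each child $j$ of an agent $k$, apply this construction to every singular value of $C_jC_k^{-1}$. Multiplying the resulting link factors along paths from the root gives a delay field with $\Theta_k(\rho)=C_k\oplus C'_k$ for some $C'_k$. If (23) failed, Lemma 3 would give $L^\star\ge1/\lambda$, which is false. This proves the claim.

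For a child $j$ of $k$, (15) implies $G_j-G_k=\theta(G_j+G_k)Y$ for some $Y$ with $\|Y\|_{\rm op}\le1$. Hence

$$
G_j=G_k(I+\theta Y)(I-\theta Y)^{-1}=G_k\mathrm e^{aZ_j},
$$

where the power series of $2\operatorname{artanh}(\theta Y)$ gives $\|Z_j\|_{\rm op}\le1$. Define $C_1(z)=I$ and $C_j(z)=\mathrm e^{zZ_j^{\mathsf T}}C_k(z)$. By (23), Lemma 5 applies to this family.

Viewing matrices as vectors in $\mathbb R^Q\otimes\mathbb R^p$, we have $H=C(a)G_1$, and so $C(a)PC(a)^{-1}H=0$. For $a=\lambda/32$, Lemma 5 gives (19). Thus $\theta=\tanh(\lambda/64)$ is attainable, which proves (b). ■

## IV. Examples: The Effect of Sparsity

The following standard perturbation argument estimates $\ell$ from a given description of the constraints.

**Proposition 1.** *Assign a home agent $k_i$ to each row $i$ of $B$, and let $B_{ik}$ be the part of that row belonging to agent $k$. Let $\Omega(a)$ be the $S\times K$ matrix with entries $\|B_{ik}\|(\mathrm e^{a\,d(k_i,k)}-1)$. If $a>0$ and $\|\Omega(a)\|_{\rm op}\le\sigma_{\min}(B)/(8\sqrt\kappa)$, then $\ell\le1/a$.*

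*Proof:* For $\phi$ of slope at most one, put $\Lambda=\operatorname{diag}\{\mathrm e^{a\phi(k_i)}\}$ and $B_\pm=\Lambda^{\mp1}B\mathrm e^{\pm a\phi}$. Then $\|B_\pm-B\|_{\rm op}\le\|\Omega(a)\|_{\rm op}$, and

$$
\mathrm e^{a\phi}(I-P)\mathrm e^{-a\phi}=B_+^{\mathsf T}(B_-B_+^{\mathsf T})^{-1}B_- .
$$

Multiply $B$ and $B_\pm$ on the left by $(BB^{\mathsf T})^{-1/2}$. This leaves the right side unchanged and makes the rows of $B$ orthonormal. The perturbations then have norm at most $\eta=1/(8\sqrt\kappa)\le1/16$. By a Neumann series, the right side differs from $I-P$ by at most $(1+\eta)^2/(1-2\eta-\eta^2)-1\le5\eta$. Hence $\|\mathrm e^{a\phi}U\mathrm e^{-a\phi}\|_{\rm op}\le1+10\eta\le1/q$. ■

**Example 2. (Sparse and well-conditioned constraints)** Suppose that every constraint involves only agents within $r$ hops of its home agent. Let $\chi=\big\|[\|B_{ik}\|]_{i,k}\big\|_{\rm op}/\sigma_{\min}(B)$. Proposition 1 gives $\ell\le16r\chi\sqrt\kappa$. For the neighborhood constraints simulated in [1], $r=1$. When $\chi$ stays bounded, (18) shows that the network size affects the optimal rate only through logarithms. This quantifies the benefit of sparsity observed there. ■

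**Example 3. (Sparsity is not sufficient)** On a path with $Q_k=1$, compare the single dense constraint $\sum_kw_k=0$ with the pairwise constraints $w_k=w_{k+1}$. Their matrices $U$ differ only in sign, so their coupling lengths are equal. For $\phi(k)=k$, we have $\|[P,\phi]\|_{\rm op}=\sqrt{(K^2-1)/12}$. Lemma 5 gives $\|[P,\phi]\|_{\rm op}\le16\ell/\sqrt\kappa$. Together with Example 1, this shows that both systems have $\ell=\Theta(K\sqrt\kappa)$. ■

**Example 4. (Sparsity is not necessary)** On a path, let $w_k=\mathrm{col}\{x_k,u_k\}$ and impose $x=Mu$. Choose $|M_{jk}|\le2^{-|j-k|}$ generically, so that all square submatrices of $M$ are nonsingular. Every nonzero combination of the rows of $[I\ \ {-M}]$ then has at least $K+1$ nonzero entries. Consequently, in every equivalent formulation in these variables, each nontrivial constraint involves more than half of the agents.

Nevertheless, $\sigma_{\min}(B)\ge1$ and $\|\Omega(a)\|_{\rm op}=O(a)$ for small $a$, so $\ell=O(\sqrt\kappa)$. Algorithm (5) therefore needs $O(\sqrt\kappa\log K)$ rounds per factor $\mathrm e$. The guarantee of [6] is at least of order $K\sqrt\kappa$ here, because $\kappa_W$ is at least of order $K^2$ on a path. ■

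## V. Conclusion

For smooth strongly convex costs with $\kappa\ge4$, the coupling length determines the optimal dimension-free rate per round, in the sense of (18), for each network and each system of affine constraints. Exchanging dual vectors with suitable matrix weights attains this rate up to a polylogarithmic factor, and up to an absolute constant on trees.

The result has three limitations. The weights require offline knowledge of the constraints, and a message may contain up to $S$ numbers per column. The number of local gradient evaluations is not optimized. Finally, we do not know the smallest possible factor in (18) on general networks.
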